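# Energy-Speedup Tradeoffs in Load-Balanced Routers and General Switch Fabrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Load-Balanced Router can save energy by turning off middle-stage nodes, but its busiest port dictates how many must stay on. Andrews and Zhang asked how to make this number follow the average load. We answer their question for fabrics of arbitrary topology, in a fluid model where link rates are fixed and power is the total capacity of the active nodes.

With $n$ ports, a non-uniform two-hop mesh of speedup $\ln n+O(1)$ carries every admissible traffic matrix of total load $L$ on $\lceil L\rceil$ nodes. This speedup is asymptotically optimal for two hops. With bounded speedup, no topology is energy proportional. For a sufficiently large constant speedup $s$ and large $n$, the best worst-case ratio of power to $\lceil L\rceil$ is $n^{\Theta(1/s)}$ with two or three hops, and $\Theta(\log n/\log\log n)$ with four or more hops and identical line-rate nodes. If the number of hops is unrestricted and nodes may differ in capacity, it is $2\alpha(n)+O(1)$, where $\alpha$ is the inverse Ackermann function.

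## I. Introduction

The *Load-Balanced Router* [1], [2] applies Valiant's randomized routing [3] inside a switch. Each packet crosses a fixed mesh to a random middle-stage node, and then crosses a second fixed mesh to its output. Andrews and Zhang [4] studied this architecture as a way to achieve *energy proportionality*, since part of the middle stage can sleep when traffic is light. They showed that the active part can be proportional to the *maximum* port load. They left open how to make it proportional to the *average* port load.

In this work we determine how much installed link capacity that goal requires, both in the three-stage architecture and in any fixed fabric that might replace it.

### A. Motivation for Leaving the Uniform Mesh

Suppose there are $n$ middle nodes and every link has rate $s/n$. One input sending at line rate then needs $n/s$ active middle nodes, although a single node could process all of its traffic. No routing algorithm can change this. Giving every link the full line rate removes the problem, but requires speedup $n$. We would like to know what lies between these extremes, and whether extra stages or smaller nodes help.

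### B. Earlier Work on Energy and Fabric Design

Keslassy, Chang, McKeown and Lee [5] optimize the link rates of a fixed interconnect for throughput, with no cost for keeping nodes on. Keslassy, Chuang and McKeown [6] support an arbitrary set of linecards by reconfiguring the interconnect. Work on energy-aware routing typically takes a network as given and selects a part of it to power. The selection is made for known demands in [7], [8], and for all routable demands scaled down by a common factor in [9]. Our problem is to design one network that contains a cheap subnetwork for every demand.

The closest construction we know comes from storage. The equal-work layout of Amur et al. [10] places a share of the data proportional to $1/j$ on server $j$, so that a prefix of the servers can divide the work evenly. Our first mesh applies their idea to link rates. Our analysis of deep fabrics draws on the theory of superconcentrators, as explained in Section III-A.

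### C. Model and Definition

A *fabric* is a finite directed graph with $n\ge2$ inputs, $n$ outputs and any number of internal *nodes*. Inputs and outputs are called *ports*. No link enters an input or leaves an output. Link $uv$ has a fixed rate $a_{uv}$, and the line rate is 1. The *speedup* is
$$s=\frac1{2n}\sum_{uv}a_{uv}.$$
For two uniform meshes of equal rate this is the usual speedup.

Node $v$ has a *size* $\mu_v\in(0,1]$. It can forward traffic at rate at most $\mu_v$. It draws power $\mu_v$ if it is *active*, meaning that it carries some traffic, and no power otherwise. Links are passive. The nodes are *identical* if all sizes equal 1. In [4] the uniform mesh implicitly limits the throughput of a node. We must state this limit explicitly, since otherwise one node could serve the whole router.

A traffic matrix $(r_{ik})$ is *admissible* if its row and column sums are at most 1. Its *load* is $L=\sum_{ik}r_{ik}$, which is $n$ times the average port load. A *routing* splits each $r_{ik}$ over paths from input $i$ to output $k$, subject to the link rates and node sizes.

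A fabric has *overhead $c\ge1$ with $d$ hops* if every admissible matrix has a routing of power at most $c\lceil L\rceil$ on paths of at most $d$ links. Let $s_d(n,c)$ be the infimum speedup of such fabrics, and let $s^{\rm id}_d(n,c)\ge s_d(n,c)$ be the infimum with identical nodes. We allow $d=\infty$. Carrying a permutation matrix forces $s\ge1/2$.

We write $f^{(q)}$ for the $q$-fold iterate of $f$. For positive integers $t$, let
$$A_1(t)=2^t,\qquad A_{j+1}(t)=A_j^{(t)}(t).$$
These functions are monotone in $t$ and $j$, and $A_j(1)=2$. For $h\ge2$, define
$$\lambda_h(n)=\min\{q:A_{h-1}^{(q)}(1)\ge n\},\qquad \alpha(n)=\min\{j:A_j(2)\ge n\}.$$
Thus $\lambda_2(n)=\log^*n$, and $\alpha$ is an inverse Ackermann function. Finally, $\gamma(c)$ denotes the unique $\gamma\in(0,1]$ with $\gamma(1+\ln(c/\gamma))=1$. In particular $\gamma(1)=1$.

### D. Results

- In Section II we give a two-hop fabric with identical nodes, overhead 1 and speedup $H_n=\sum_{j\le n}1/j$. For fixed overhead $c$, speedup $(\gamma(c)+o(1))\ln n$ suffices. Section IV-B shows that it is also necessary for two hops.

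- In Sections IV-A to IV-D we determine the optimal speedup for every number of hops. The last column below assumes a sufficiently large constant speedup $s$ and large $n$.

| Hops | Nodes | Speedup for overhead $c$ | Overhead at speedup $s$ |
|---|---|---|---|
| 2 or 3 | identical or any sizes | $\Theta\big(1+\frac{\log n}{\log 2c}\big)$ | $n^{\Theta(1/s)}$ |
| 4 or more | identical | $\Theta\big(1+\frac{\log n}{c\log 2c}\big)$ | $\Theta\big(\frac{\log n}{\log\log n}\big)$ |
| fixed $d\ge4$ | any sizes | $\Theta(\lambda_{\lfloor d/2\rfloor}(n))$ for fixed $c\ge d+14$ | |
| unrestricted | any sizes | | $2\alpha(n)+O(1)$ |

- In Section IV-E we bound packet delay in the fabric of overhead 1, when its links and nodes run faster by a factor $1+\varepsilon$. Up to a logarithmic factor and a burst term, the delay is at most proportional to the number of active nodes.

The lower bounds allow the routing to depend on the entire traffic matrix. The two-hop constructions need to know only $\lceil L\rceil$. The deeper ones use random graphs and need the total rate of each port.

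## II. Throughput Analysis

The *harmonic mesh* has $n$ identical middle nodes. Node $j$ is joined to every input and every output at rate $1/j$.

**Lemma 1.** *The harmonic mesh has overhead 1 and speedup $H_n$. For integer $c$,*
$$s_2^{\rm id}(n,c)\le2+\gamma(c)\ln n\le 2+\frac{\ln n}{1+\ln c}.$$
*For any fixed real $c\ge1$, we have $s_2^{\rm id}(n,c)\le(\gamma(c)+o(1))\ln n$.*

*Proof.* Let $K=\lceil L\rceil\ge1$. In the harmonic mesh, spread all traffic evenly over nodes $1,\dots,K$. Each node carries $L/K\le1$. Each link at node $j\le K$ carries at most $1/K\le1/j$.

For general $c$, use $\lceil cn\rceil$ nodes. Give the links at node $j$ rate $a_j$, where $a_1=1$ and $a_j=\gamma/(j-1)$ for $j\ge2$. Then
$$\sum_{j\le\lceil cK\rceil}\min\Big(a_j,\frac1K\Big)\ge\int_0^{cK}\min\Big(\frac\gamma y,\frac1K\Big)dy=\gamma+\gamma\ln\frac c\gamma=1.$$
So we can split every flow over the first $\lceil cK\rceil$ nodes, sending a fraction at most $\min(a_j,1/K)$ through node $j$. This respects all capacities. Since $\gamma(1+\ln c)\le1$, the speedup is at most $1+\gamma(1+\ln cn)\le2+\gamma\ln n$.

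If $c$ is not an integer, use the construction for some $1\le c'<c$. We have $\lceil c'K\rceil\le cK$ whenever $K\ge1/(c-c')$. A separate harmonic mesh with $\lceil1/(c-c')\rceil$ middle nodes handles smaller $K$, at a cost in speedup independent of $n$. Let $c'\to c$. ∎

## III. Overview of Tradeoff Analysis

### A. Relationship with Superconcentrators

A superconcentrator joins any $K$ inputs to any $K$ outputs by node-disjoint paths. Its optimal size is $\Theta(n\log^2n/\log\log n)$ at depth two [11] and $\Theta(n\log\log n)$ at depth three [12]. At depths $2h$ and $2h+1$, for fixed $h\ge2$, it is $\Theta(n\lambda_h(n))$ [13], [14].

We borrow two ideas from this literature. One is recursive concentration, as used by Dolev, Dwork, Pippenger and Wigderson [13]. The other is to find a range of degrees that accounts for few edges [13], [14], [15]. Drucker and Li [16] used these ideas to determine the depth of linear-size encoding circuits up to an additive constant.

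The superconcentrator bounds do not apply directly. Our links may have arbitrarily small rates, and the uniform mesh already routes every matrix with total rate $2n$. Any superlinear bound must therefore come from the power constraint. A router must also connect *prescribed* pairs of ports. The answers differ as a result. For example, a third hop gives no asymptotic gain in our problem.

### B. Our Approach

*a) Bound the traffic entering the fabric.* We turn on a random fraction $p$ of the inputs. A node fed by many slow links is saturated when $p$ is large and nearly idle when $p$ is small. It is efficient only in a narrow range of $p$. Integrating over $\ln p$ gives logarithmic lower bounds.

*b) Bound the traffic crossing the middle.* A fabric can avoid this argument by using a few fast links at each port. We show that at some load, few of the busy inputs and outputs are then joined by short routes through well-used nodes. Most traffic must take long routes, which cost power.

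*c) Concentrate before balancing.* Our constructions move the traffic into successively smaller pools of nodes. A small pool can afford links to many differently sized middle stages.

## IV. Analytical Bounds on Speedup

The *degree* $\Delta_v$ of node $v$ is the total rate of its incident links divided by $\mu_v$. Since $\sum_v\mu_v\Delta_v\le4sn$, every routing satisfies
$$\text{flow on routes meeting a node of degree}>T\ \le\ 4sn/T.\tag{1}$$

Let $\mathcal R(p,\rho)$ be the following random traffic. Match inputs to outputs by a uniformly random permutation. Make each matched pair *hot* independently with probability $p$, and give hot pairs rate $\rho$. A given input-output pair is hot with probability $p/n$. In the lower bounds we fix, for each matrix, a routing that meets the power and hop constraints.

### A. Input stage analysis

For identical nodes, the first hop alone gives a bound that holds in every topology.

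**Lemma 2.** $\displaystyle s^{\rm id}_\infty(n,c)\ge\frac{\ln(n/4c)}{16c\,(3+\ln4c)}.$

*Proof.* Let $\rho=1/(4c)$. We may assume $\rho n>1$. Use $\mathcal R(p,\rho)$ with $1/(\rho n)\le p\le1$. The expected number of active nodes is at most $c(\rho pn+1)\le pn/2$.

For a node $v$, put
$$x_{iv}=\min(a_{iv},\rho),\qquad w_v=\sum_ix_{iv},\qquad X_v=\sum_{i\text{ hot}}x_{iv}.$$
The flow from the inputs directly into $v$ is at most
$$\rho\,\mathbf 1[v\text{ active}]+\min\big(1,(X_v-\rho)^+\big).$$
Also,
$$\rho(X_v-\rho)^+\le X_v(X_v-\rho)^+\le\sum_{i\ne i'\text{ hot}}x_{iv}x_{i'v},$$
and the last sum has expectation at most $(pw_v)^2$. So the minimum above has expectation at most $\psi(pw_v)$, where $\psi(y)=\min(1,y,y^2/\rho)$.

Links that join an input directly to an output carry expected flow at most $(p/n)2sn=2sp$. The expected load is $\rho pn$, and hence
$$\rho pn/2\le2sp+\sum_v\psi(pw_v).$$
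Divide by $p^2$ and integrate over $[1/(\rho n),1]$. We have $\sum_vw_v\le2sn$ and
$$\int_0^\infty\psi(pw)\,\frac{dp}{p^2}=w\big(2+\ln(1/\rho)\big).$$
Using $\ln(\rho n)\le n$ for the direct links, we obtain $(\rho n/2)\ln(\rho n)\le2sn(3+\ln(1/\rho))$. ∎

We next allow arbitrary sizes and use $\mathcal R(p,1)$. Fix $\varepsilon\in(0,1)$ and let $z=(c+s)/\varepsilon$. A link between a port and a node $v$ is *thin* if its rate is at most $\mu_v/z^2$, and *thick* otherwise. Let $pnF(p)$ be the expected flow on thin links at inputs, and let $pnF'(p)$ be the same quantity for outputs.

**Lemma 3.** *For a fabric of overhead $c$ and any $\theta,p_0\in(0,1)$,*
$$\int_{p_0}^1\big(F(p)+F'(p)\big)\frac{dp}p\le2(\theta c+\varepsilon)\ln\frac1{p_0}+2s\ln\frac1\theta.$$

*Proof.* Let $w_v$ be the total rate of thin links from inputs to $v$, and let $X_v$ be the part that comes from hot inputs. Then $X_v$ has mean $pw_v$ and variance at most $pw_v\mu_v/z^2$.

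These links carry at most $\min(\mu_v,X_v)$, and nothing if $v$ is inactive. Apply $|y|\le\mu_v/z+zy^2/(4\mu_v)$ to $y=X_v-pw_v$. Their flow is then at most
$$\Big(\theta+\frac1z\Big)\mu_v\mathbf 1[v\text{ active}]+\phi_v(p)+\frac{z(X_v-pw_v)^2}{4\mu_v},$$
where $\phi_v(p)=(\min(\mu_v,pw_v)-\theta\mu_v)^+$.

The load is an integer, so the expected power is at most $cpn$. The expectations of the last terms sum to at most $spn/z$. Therefore
$$F(p)\le\theta c+\varepsilon+\frac1{pn}\sum_v\phi_v(p).$$
Substituting $y=pw_v/\mu_v$ gives
$$\int_0^\infty\phi_v(p)\frac{dp}{p^2}=w_v\int_\theta^\infty\frac{\min(1,y)-\theta}{y^2}\,dy=w_v\ln\frac1\theta.$$
The same argument applies at the outputs. The two sets of thin links are disjoint and have total rate at most $2sn$. ∎

### B. Middle stage analysis

We first show that routes of two or three hops must rely on thin links.

**Lemma 4.** *We have $s_3(n,c)=\Omega(\log n/\log2c)$. For fixed $c$, we have $s_2(n,c)\ge(\gamma(c)-o(1))\ln n$.*

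*Proof.* Let $T=4s/(\varepsilon p)$, and discard the routes that meet a node of degree above $T$. By (1) they carry at most $\varepsilon pn$. Every other node has at most $Tz^2\le D$ thick links, where $D=4z^3/p\ge1$.

*Two hops.* Consider the remaining routes whose first link is not thin. A link from node $v$ to output $k$ carries such a route only if $k$ forms a hot pair with an input that has a thick link to $v$. This has probability at most $Dp/n$. A direct input-output link is used with probability at most $p/n$.

These routes therefore carry expected flow at most $2spD=8sz^3$. This is at most $\varepsilon pn$ when $p\ge p_0=8z^4/n$. For such $p$ we get $F(p)\ge1-2\varepsilon$, and by symmetry $F'(p)\ge1-2\varepsilon$.

Fix $c$, $\varepsilon$ and $\theta$. Since $\gamma\le1$, we may assume $s\le\ln n$, and then $\ln(1/p_0)=(1-o(1))\ln n$. Lemma 3 gives
$$\frac s{\ln n}\ge\frac{1-3\varepsilon-\theta c}{\ln(1/\theta)}-o(1).$$
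Let $\varepsilon\to0$. For $c>1$, the choice $\theta=\gamma/c$ makes the fraction equal to $\gamma$. For $c=1$, let $\theta\to1$.

*Three hops.* Consider the remaining routes with no thin link. Those with one or two links are counted as above. A link between nodes $u$ and $v$ is the middle link of such a route only if one of at most $D^2$ specified pairs is hot.

The total expected flow on these routes is thus at most $2spD^2=32sz^6/p$. This is at most $\varepsilon pn$ when $p\ge p_0=(32z^7/n)^{1/2}$. For such $p$ we get $F(p)+F'(p)\ge1-2\varepsilon$. With $\varepsilon=1/16$ and $\theta=1/(8c)$, Lemma 3 yields
$$\ln\frac n{32z^7}\le8s\ln8c.$$
This also holds trivially if $p_0\ge1$. Since $z=16(c+s)$ and $s\ge1/2$, it follows that $\ln n=O(s\log2c)$. ∎

We now turn to longer routes, with no restriction on topology or node sizes.

**Lemma 5.** *Consider a fabric of speedup at most $s$. For each partial permutation matrix, fix a routing whose power is at most $c$ times its load. Let $h\ge2$, $Q\ge1$ and $x\ge\max(4s,4h+5)$ be integers with*
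$$A_{h-1}^{(4Q)}(x)\le n.$$
*Then for some nonzero partial permutation, the routes with at most $2h$ nodes carry at most a fraction $4s/Q+6hc/x$ of the load.*

*Proof.* Let $G_0(t)=t^{4h+5}$, and let $G_j=A_j^{(4)}$ for $j\ge1$. For integers $t\ge x$ we have
$$G_j^{(t^t)}(t)\le G_{j+1}(t).\tag{2}$$
To see this, put $y=t^t$ and note that $4y\le t(y+1)\le2^{2^t}\le A_2(t)$. For $j=0$ the left side of (2) is at most $t^{t^y}\le2^{2^{t(y+1)}}\le A_1^{(4)}(t)$. For $j\ge1$ it is at most $A_{j+1}(4y)\le A_{j+1}^{(2)}(t)$.

*Step 1: Choose ranges of degrees.* We construct nested intervals
$$(x,n]\supseteq I_1\supseteq\dots\supseteq I_h,\qquad I_j=(t_j,G_{h-j}(t_j)],$$
together with weights $w_j$ on nodes and outputs. Put $t_0=x$ and $w_1(v)=\sum_ia_{iv}$, where $i$ ranges over inputs. Once $t_j$ has been chosen, define
$$w_{j+1}(v)=\sum_{\text{nodes }u:\ \Delta_u\le t_j}\frac{x\,w_j(u)}{\mu_u}\,a_{uv}.$$
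The totals $W_j=\sum_vw_j(v)$ satisfy $W_1\le2sn\le xn/2$ and $W_{j+1}\le xt_jW_j$. Hence
$$W_j\le\tfrac n2\,t_{j-1}^{2j-1}.\tag{3}$$
Define $w'_j$ in the same way in the reversed fabric, starting from the outputs. The *$j$-weight* of an interval is the sum of $w_j(v)+w'_j(v)$ over nodes whose degree lies in it.

By hypothesis, $(x,n]$ contains $Q$ disjoint intervals of the form $(t,G_{h-1}(t)]$. Choose one with 1-weight at most $4sn/Q$ as $I_1$.

For $2\le j\le h$, inequality (2) shows that $I_{j-1}$ contains $t_{j-1}^{t_{j-1}}$ disjoint intervals of the form $(t,G_{h-j}(t)]$. By (3), one of them has $j$-weight at most $n/x$. Choose it as $I_j$. For $j>h$, set $t_j=t_h$ and continue the definition of the weights.

*Step 2: Choose the traffic.* From now on write $t=t_h$. Let
$$K=\lceil n/t^{4h+3}\rceil,\qquad p=K/n.$$
Since $t^{4h+5}\le n$, we have $p\le2/t^{4h+3}$. Choose a set $U_0$ of $K$ inputs and a set $U'_0$ of $K$ outputs, uniformly and independently. Match them in any fixed way at rate 1.

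Write $a(U,v)=\sum_{u\in U}a_{uv}$, and define sets of nodes by
$$U_j=\{v:\ \Delta_v\le t_j\ \text{ and }\ a(U_{j-1},v)\ge\mu_v/x\}.$$
These sets depend only on $U_0$. For every node or output $v$,
$$E[a(U_{j-1},v)]\le p\,w_j(v).\tag{4}$$
This is clear for $j=1$. If it holds for $j$, Markov's inequality gives $\Pr[u\in U_j]\le pxw_j(u)/\mu_u$, and (4) follows for $j+1$. Define $U'_j$ symmetrically from $U'_0$.

*Step 3: Classify the short routes.* Write a route as $v_0,v_1,\dots,v_q,v_{q+1}$, where $v_0$ and $v_{q+1}$ are ports and $q\le2h$. Cases 2 and 3 each include the symmetric condition for the reversed route and the sets $U'_j$.

- *Case 1: some node has degree above $t^{4h+5}$.* By (1), these routes carry at most $xn/t^{4h+5}\le K/x$.

- *Case 2: for some $j\le\min(q,h)$, we have $v_{j-1}\in U_{j-1}$ and $\Delta_{v_j}\in I_j$.* By (4), the expected flow for a given $j$, counting both directions, is at most $p$ times the $j$-weight of $I_j$. The total is at most $(4s/Q+(h-1)/x)K$.

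- *Case 3: for some $j\le q$, we have $v_{j-1}\in U_{j-1}$ and $a(U_{j-1},v_j)<\mu_{v_j}/x$.* For a given $j$ and direction, an active node $v$ receives at most $\mu_v/x$ of this flow in position $j$. The active nodes have total size at most $cK$. The total is therefore at most $4hcK/x$.

- *Case 4: none of the above.* Suppose $j\le\min(q,h)$ and $v_{j-1}\in U_{j-1}$. Since Case 1 fails and the intervals are nested, $\Delta_{v_j}$ is at most the upper end of $I_j$. Since Case 2 fails, $\Delta_{v_j}\le t_j$. Since Case 3 fails, $v_j\in U_j$.

  By induction, the first $\min(q,h)$ nodes have degree at most $t$. By symmetry, so do the last $\min(q,h)$. This covers every node of the route. The induction therefore continues to $j=q$, and the last link goes from $U_q$ to $U'_0$.

  These two sets are independent. By (3) and (4), the expected flow in this case is at most
$$\sum_{q=0}^{2h}p^2W_{q+1}\le\tfrac12\,pK\,t^{4h+2}\le K/x.$$

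The four bounds sum to at most $(4s/Q+6hc/x)K$. Some outcome of the random choice is at most the expectation. ∎

### C. Matching constructions

A *bank* of size $b$ is a set of $b$ unit-size nodes that are turned on together. A link of rate $a$ to or from a bank stands for $b$ links of rate $a/b$. When traffic is split evenly, the bank acts as one node of size $b$.

Both constructions below send all traffic through a single bank of size at least $L$. We describe how each input moves its total rate to that bank. The output side is a mirror image that shares the banks. Splitting each $r_{ik}$ proportionally over the two sets of half-routes then gives a routing.

We use the standard random construction of concentrators, which goes back to Pinsker [17].

**Lemma 6.** *Let $m\ge1$ be an integer with $16^m\le n$, and let $N_m=\lceil6n/4^m\rceil$. Any set of at most $2n$ vertices can be joined to $N_m$ new vertices, by at most three edges each, so that every subset of size at most $n/16^m$ can be matched into the new vertices.*

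*Proof.* Let each vertex choose three neighbors independently and uniformly. Hall's condition fails with probability at most
$$\sum_{1\le q\le n/16^m}\binom{2n}q\binom{N_m}q\Big(\frac q{N_m}\Big)^{3q}\le\sum_{1\le q\le n/16^m}\Big(\frac{2e^2nq}{N_m^2}\Big)^q\le\sum_{q\ge1}\Big(\frac{e^2}{18}\Big)^q<1.\qquad∎$$

Note that $N_m\le7n/4^m\le2n$.

**Lemma 7.** $s_4^{\rm id}(n,c)=O\big(1+\log n/(c\log2c)\big)$.

*Proof.* If $c<6$ or $n$ is bounded, use the harmonic mesh. Otherwise let $g=\lfloor c/3\rfloor$, and choose $m$ with $\log_2n\le4^m<4\log_2n$. Build banks of sizes $1,g,\dots,g^{\lceil\log_gn\rceil}$, and a *pool* of $N_m$ nodes. Install the following links:

1. Rate $1/g$ from every input to every bank.
2. Rate 1 from the inputs to the pool, along the edges of Lemma 6.
3. Rate 1 from every pool node to every bank.
4. Rate 1 from every input to every bank of size above $n/(g16^m)$.

Use the smallest bank of size at least $L$. Its size is at most $g\lceil L\rceil$. If $L>n/(g16^m)$, links of type 4 carry everything.

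Otherwise, at most $gL\le n/16^m$ inputs have rate above $1/g$. Match them to pool nodes, which forward their traffic to the bank. The other inputs use links of type 1. Counting both sides, routes have at most four links and the power is at most $3g\lceil L\rceil\le c\lceil L\rceil$.

Type 1 contributes $O(1+\log n/(g\log g))$ to the speedup. Types 2 and 3 contribute $O(1)$. Type 4 contributes $O(1+\log\log n/\log g)$. This last term is $O(1)$ if $g\ge\sqrt{\log n}$, and is dominated by the first term otherwise. ∎

With nodes of different sizes, we can concentrate each binary digit of the port rates separately.

**Lemma 8.** *For every $h\ge2$, there is a fabric with $2h$ hops, overhead $2h+14$ and speedup at most $6\lambda_h(n)+43$.*

*Proof.* Let $M=\lfloor\log_{16}n\rfloor$. The *scale* of a number $K\in[1,n]$ is the largest integer $m$ with $K\le n/16^m$. For $0\le m\le M$, build a bank with index $m$ and size $\lceil n/16^m\rceil$.

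*A tree of scales.* Each vertex of the tree has a rank and an interval $[m,e)$ of integers, and is named by the left end $m$. The root has rank $h$ and interval $[0,M+1)$. Vertices of rank 1 are leaves. A vertex of rank $j\ge2$ cuts $[m+1,e)$ at the points
$$m+1,\quad A_{j-1}(m+1),\quad A_{j-1}^{(2)}(m+1),\ \dots$$
The nonempty pieces are its children, and they have rank $j-1$.

Distinct vertices have distinct names. The root has at most $\lambda_h(n)$ children. A non-root vertex of rank $j$ has $e\le A_j(m)$. It has at most $m$ children, since $A_{j-1}^{(m)}(m+1)\ge A_j(m)$ for $j\ge2$.

Given a scale $y$, descend through the intervals containing $y$, stopping at the vertex named $y$ or at rank 1. This takes at most $h-1$ steps. Every vertex visited has name at most $y$, and the last one, $m$, satisfies $y<2^m$.

*The fabric.* Build one *plane* for each $b=0,\dots,\lceil\log_2n\rceil$. In plane $b$, each non-root vertex $m$ has a pool of $N_m$ nodes of size $2^{-b}$. The pool of the root is the set of inputs. Join each pool to the pools of its children using Lemma 6. Join each member of pool $m$ to every bank of index below $2^m+b$. All these links have rate $2^{-b}$. Finally, join each input to every bank at an additional rate $1/n$.

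The speedup equals the total rate on the input side divided by $n$. It is at most
$$1+\sum_{b\ge0}2^{-b}\Big(3\lambda_h(n)+1+b+\sum_{m\ge1}\frac7{4^m}(3m+2^m+b)\Big)\le6\lambda_h(n)+43.$$

*The routing.* Let $m^*$ be the scale of $\lceil L\rceil$. Use bank $m^*$, whose size lies between $L$ and $16\lceil L\rceil$. Write each input rate as a sum of distinct powers $2^{-b}$, one per plane at most, plus a remainder below $1/n$. The remainder goes directly to the bank.

Suppose $K_b\ge1$ inputs have the term $2^{-b}$, and let $y$ be the scale of $K_b$. Move these $K_b$ streams through plane $b$ along the tree path for $y$, using a matching at each step. The matchings exist because $K_b\le n/16^y$ and all names on the path are at most $y$. We also have
$$n/16^{m^*}\ge L\ge2^{-b}K_b>n/16^{y+1+b}.$$
So the last vertex $m$ satisfies $m^*\le y+b<2^m+b$, and its pool has links to the chosen bank.

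The active pool nodes on each side have total size at most $(h-1)\sum_b2^{-b}K_b\le(h-1)L$. The power is at most $(2h+14)\lceil L\rceil$, and each route has at most $2h$ links. ∎

### D. Characterizing the tradeoff

We can now state our main results.

**Theorem 9.** *Let $n\ge2$ and $c\ge1$. The constants in $\Theta(\cdot)$ below are absolute.*

1. *For $d\in\{2,3\}$, both $s_d(n,c)$ and $s^{\rm id}_d(n,c)$ are $\Theta(1+\log n/\log2c)$. For $d=2$ and fixed $c$, both equal $(\gamma(c)+o(1))\ln n$.*
2. *For $4\le d\le\infty$, we have $s^{\rm id}_d(n,c)=\Theta(1+\log n/(c\log2c))$.*
3. *For $4\le d<\infty$, $h=\lfloor d/2\rfloor$ and $c\ge2h+14$,*
$$\frac{\lambda_h(n)-12hc-5}{68}\le s_d(n,c)\le6\lambda_h(n)+43.$$

*Proof.* Recall that $s\ge1/2$. Part 1 follows from Lemmas 1 and 4, using $\lfloor c\rfloor$ for the uniform upper bound. Part 2 follows from Lemmas 2 and 7. The upper bound in part 3 is Lemma 8.

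For the lower bound in part 3, take $Q=\lceil16s\rceil$ and $x=\lceil4s+12hc\rceil$. Every route has at most $2h$ nodes, whereas $4s/Q+6hc/x<1$. Lemma 5 therefore forces
$$n<A_{h-1}^{(4Q)}(x)\le A_{h-1}^{(4Q+x)}(1).$$
Hence $\lambda_h(n)\le4Q+x\le68s+12hc+5$. ∎

**Theorem 10.** *There is an absolute constant $s_0$ with the following property. For fixed $s\ge s_0$ and all sufficiently large $n$, the optimal overhead at speedup at most $s$ is:*

1. *$n^{\Theta(1/s)}$ with two or three hops, whether or not the nodes are identical;*
2. *$\Theta(\log n/\log\log n)$ with identical nodes and any hop limit $4\le d\le\infty$, where the constants may depend on $s$;*
3. *between $2\alpha(n)-4$ and $2\alpha(n)+16$ with arbitrary node sizes and no hop limit.*

*In particular, no family of fabrics with $n\to\infty$ has both bounded speedup and bounded overhead.*

*Proof.* Parts 1 and 2 follow by solving the bounds of Theorem 9 for $c$.

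Write $\alpha=\alpha(n)$. For the upper bound in part 3, use Lemma 8 with $h=\alpha+1$. Then $\lambda_h(n)\le2$, so the speedup is at most 55 and the overhead is $2\alpha+16$.

For the lower bound we may assume $c\le2\alpha$. Set $h=\alpha-2$ and $Q=x=\alpha^4$. For large $n$ we have $x\ge\max(4s,4h+5)$ and $4x\le2^h\le A_h(2)$. Thus
$$A_{h-1}^{(4Q)}(x)\le A_h(4x)\le A_h(A_h(2))=A_{\alpha-1}(2)<n.$$
Lemma 5 gives a partial permutation, of load $K$, in which routes with at most $2h$ nodes carry a fraction at most
$$\frac{4s+12\alpha^2}{\alpha^4}\le\frac1{2h+1}.$$
The rest of the traffic crosses at least $2h+1$ nodes. Power is at least the sum of the node throughputs, and so it is at least $2hK$. Hence $c\ge2\alpha-4$. ∎

### E. Delay in the harmonic mesh

Lastly we consider unit-size packets. Run all links and nodes of the harmonic mesh faster by a factor $1+\varepsilon$, where $0<\varepsilon\le1$. Each is a FIFO queue and starts empty.

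Fix a sequence of $N$ packet arrivals and an integer function $K(t)\in[1,K_{\max}]$, where $K_{\max}\le n$. A packet arriving at time $t$ independently picks a uniform node from $1,\dots,K(t)$. Assume that in every closed interval of length $\tau$:

- at most $\sigma+\tau$ packets arrive at any one input, or for any one output;
- the sum of $1/K(t)$ over all arrivals is at most $\sigma+\tau$.

For constant $K$, the second condition limits the total arrival rate to $K$. We do not require $K(t)$ to change slowly.

**Theorem 11.** *Let $x>0$. With probability at least $1-3K_{\max}N^2e^{-\varepsilon x}$, for every $j$, all packets sent to node $j$ cross the fabric within time $7(\sigma+jx)$.*

*Proof.* Consider node $j$ or one of its links. Its service time is $b/(1+\varepsilon)$, where $b=1$ for the node and $b=j$ for a link. Let $Y$ count the packets that enter the router in a given interval of length $\tau$ and use this queue. It is a sum of independent binary variables with mean at most $\nu=(\sigma+\tau)/b$. Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$,
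$$\Pr[Y\ge(1+\varepsilon)(\nu+x)]\le e^{\nu(e^\varepsilon-1)-\varepsilon(1+\varepsilon)(\nu+x)}\le e^{-\varepsilon x}.$$
Outside this event, these packets bring at most $\tau+B$ work, where $B=\sigma+jx$. It suffices to consider intervals whose endpoints are arrivals at the relevant input, for the relevant output, or at the router. This gives at most $3N^2$ events for each $j$. Suppose none occurs.

Assume all packets using a queue reach it within time $D$ of entering the router. Consider one that reaches it at time $t$, in a busy period that began at $t_0$. The packets served in this period, up to and including this one, entered the router during $[t_0-D,t]$. So it leaves by time $t+D+B$, which is within $2D+B$ of its entry. Applying this to the three queues in turn gives the bounds $B$, $3B$ and $7B$. ∎

## V. Numerical Results

The table evaluates Lemma 1 for $n=1024$. Its last column gives the number of nodes that one line-rate flow activates in a uniform mesh with $n$ middle nodes and the same speedup. In our meshes that flow activates at most $c$ nodes.

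| Overhead $c$ | $\gamma(c)$ | Sufficient speedup | Active nodes in uniform mesh |
|---|---|---|---|
| 1 | 1.000 | 7.51 | 137 |
| 2 | 0.373 | 4.59 | 224 |
| 4 | 0.271 | 3.88 | 264 |
| 8 | 0.217 | 3.51 | 292 |

At this size the two-hop designs have better guarantees than Lemma 8. The inverse Ackermann bounds describe the asymptotic limit and are not design recommendations.

## VI. Conclusion

The active middle stage of a Load-Balanced Router can follow the average load, and the speedup this requires is logarithmic. Extra hops and smaller nodes reduce the cost, but in our model no fixed topology removes it. At a sufficiently large constant speedup, the optimal overhead is $2\alpha(n)+O(1)$.

Our deeper fabrics recompute their matchings when port rates change. It would be interesting to know whether the same tradeoffs can be reached with local decisions and few on-off transitions.
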